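# A Tight Memory–Query Tradeoff for Exact Local Optimization of $M$-Matrix Quadratics over the Reals

Claude

*Autonomous unpublished manuscript*

**Abstract.** The conjugate directions algorithm CDPR of Martínez-Rubio, Wirth and Pokutta (2023) exactly minimizes a quadratic over the nonnegative orthant when the Hessian is a positive-definite $M$-matrix. For a $k$-sparse solution, it evaluates $O(k)$ gradients and stores $O(k^2)$ numbers. We show that $O(k)$ gradients cannot be achieved with less memory, and we determine the whole tradeoff. We consider algorithms that use exact real arithmetic and comparisons, see the Hessian only through gradients at points with at most $M$ nonzero entries, and keep $M$ real numbers between queries. For $k\le M\le k^2$, they need $\Omega(k^3/M)$ queries to find the exact solution. This holds in dimension $O(k^6)$ for deterministic algorithms and in dimension $k^{O(k^2/M)}$ for randomized ones, even with unlimited computation and unlimited discrete memory. Conversely, we compute the iterates of CDPR with $O(M)$ numbers and $O(k^3/M)$ queries. The algorithm applies to $\ell_1$-regularized PageRank. The hard instances are general $M$-matrices, whose condition numbers we do not bound.

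## 1 Introduction

*Local algorithms*, whose cost depends on the part of the input near the solution, are a basic tool for clustering large graphs (Andersen et al., 2006). A central example is $\ell_1$-regularized personalized PageRank (Fountoulakis et al., 2019). It is a special case of the problem

$$
x^*=\arg\min_{x\in\mathbb R^n_{\ge0}} g(x),\qquad g(x)=\tfrac12\langle x,Qx\rangle-\langle b,x\rangle, \tag{1}
$$

where $Q$ is symmetric and positive definite with nonpositive off-diagonal entries. Let $S^*=\operatorname{supp}(x^*)$ and suppose that $|S^*|\le k$.

Martínez-Rubio et al. (2023) gave two local algorithms for (1). Their accelerated method ASPR finds an approximate solution in $O(k)$ space. Their conjugate directions method CDPR finds $x^*$ exactly with $O(k)$ gradients, regardless of conditioning, but it stores a $Q$-orthogonal basis in $O(k^2)$ space. If $S^*$ were known, conjugate gradients would need only $O(k)$ gradients and $O(k)$ space. It is natural to ask whether some short recurrence achieves the same when $S^*$ is unknown.

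**Memory and Exact Solutions.** We answer this question in the negative for real-arithmetic algorithms with sparse gradient queries. If such an algorithm keeps $M$ real numbers between queries, where $k\le M\le k^2$, it needs $\Omega(k^3/M)$ queries to find $x^*$, or even $S^*$, in sufficiently high dimension. Its queries may leave $S^*$, and it need not follow any span or active-set rule. We also give a matching algorithm, see Table 1. In this model, the quadratic space of CDPR is therefore necessary for its number of gradients. With linear space, it is optimal to restart conjugate gradients after each new coordinate.

**Problem Structure.** Our instances reveal their support one coordinate at a time. Each new coordinate is hidden among many constraints that are almost tight. We prove that an algorithm cannot tell these constraints apart until the span of its recent queries contains the solution of a new linear system. We also prove that $M$ stored numbers cannot reduce the cost of most such systems below order $k^2/M$. Both proofs are algebraic, since counting bits says nothing about real registers.

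**Scope.** The lower bound concerns exact solutions in the model of Section 1.2. The operations are $+,-,\times,\div$ and comparisons, and no eigenvalue bounds are supplied. The hard matrices have condition number at most $2$ after diagonal scaling, but their unscaled condition number depends on the algorithm. We prove no lower bound for a fixed accuracy or for PageRank matrices.

*Table 1: Exact solution of (1) with $|S^*|\le k\le M\le k^2$. The lower bounds are stated for queries with at most $M$ nonzero entries.*

| Method | Gradient queries | Stored reals | Dimension |
|---|---|---|---|
| CDPR (Martínez-Rubio et al., 2023) | $O(k)$ | $O(k^2)$ | any |
| Restarted conjugate gradients | $O(k^2)$ | $O(k)$ | any |
| Algorithm 1 (Theorem 6) | $O(k^3/M)$ | $O(M)$ | any |
| Any randomized algorithm (Theorem 7) | $\Omega(k^3/M)$ | $M$ | $k^{O(k^2/M)}$ |
| Any deterministic algorithm (Theorem 8) | $\Omega(k^3/M)$ | $M$ | $O(k^6)$ |

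### 1.1 Other Related Works

Solving (1) by growing the support goes back to Chandrasekaran (1970). For approximate PageRank, Cui et al. (2026) and Zhou (2026) improved on ASPR, and Li et al. (2026) obtained almost linear local work with idealized linear solves. Fountoulakis and Martínez-Rubio (2026) proved a lower bound for the particular method FISTA. These results concern the time needed for approximate solutions. We know of no earlier gradient lower bound above $\Omega(k)$ for solving (1) exactly with limited memory.

Woodworth and Srebro (2019) asked how memory affects the oracle complexity of convex optimization. Lower bounds were proved by Marsden et al. (2022), Blanchard et al. (2023), Chen and Peng (2023), Menart et al. (2026), and Yu and Blanchard (2026). For example, Menart et al. show that $m$ bits force $\widetilde\Omega(n^2/\sqrt m)$ queries. These bounds count bits and concern nonsmooth objectives or separation oracles, so they are incomparable with ours. We follow the plan of Marsden et al. of making an algorithm relearn one matrix in many consecutive stages. Lower bounds for quadratics with unrestricted memory (Braverman et al., 2020; Dereziński et al., 2026) cannot give more than order $k$ for our problem, because of CDPR.

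Dimension as a measure of real-valued information appears in Abelson (1980). Proposition 3 is an algebraic relative of the compression argument of Yao (1990) for function inversion, and our marked gates resemble the presampled points of Unruh (2007). Our algorithm stores checkpoints along Krylov sequences, as in the recycling method of Neuenhofen and Groß (2016) and, for function iteration, in Hellman (1980). It uses a block Hankel matrix of moments, as in Eberly et al. (2007). Our main contribution is the lower bound.

### 1.2 Preliminaries

We write $e_i$ for the unit vectors and identify $\mathbb R^S$ with the vectors supported in $S$. Every principal submatrix $Q_{SS}$ has an entrywise nonnegative inverse. A point $x\ge0$ solves (1) if and only if $\nabla g(x)$ is nonnegative and vanishes on $\operatorname{supp}(x)$. The following fact is immediate from $Q_{SS}^{-1}\ge0$.

**Fact 1 (A step of CDPR).** *Let $x\ge0$ have support $S$, with $\nabla_Sg(x)=0$ and $\nabla_ig(x)<0$. The unique vector in $e_i+\mathbb R^S$ that is $Q$-orthogonal to $\mathbb R^S$ is $p=e_i-Q_{SS}^{-1}Q_{Si}\ge0$. The point*
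$$x'=x-\frac{\nabla_ig(x)}{\langle p,Qp\rangle}\,p\ \ge\ x$$
*has support $S\cup\{i\}$, and $\nabla g(x')$ vanishes on that set.*

CDPR repeats this step from $x=0$. It reaches $x^*$ after $|S^*|$ steps, and all its iterates are supported in $S^*$.

**The model.** Fix $n$ and $b$, which the algorithm may know. An *$(M,K)$-algorithm* is a computation tree, possibly infinite, that works in rounds.

- A round starts with $M$ stored real numbers, initially zero.
- The algorithm may load real constants, apply $+,-,\times,\div$, branch on whether a number is negative, zero or positive, and branch on coin flips. Time and scratch space are unrestricted.
- Once per round it announces at most $K$ coordinates, which it is said to *touch*. It assigns available numbers to them to form a query $q$, and receives all of $\nabla g(q)=Qq-b$. This is its only access to $Q$.
- It ends the round by keeping $M$ numbers and erasing the others.

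The output is the last query. On instances with $|S^*|\le k$, each round must almost surely finish without a division by zero. We regard an algorithm that has stopped as querying $0$ forever.

The current node of the tree is not charged to memory. Thus the algorithm may remember any amount of discrete information, including rounded copies of everything it has seen. An algorithm that stores its query points has $K\le M$, and one whose queries stay in $S^*$ has $K\le k$.

**Formal executions.** Suppose the entries of $Q$ are rational functions. We can execute a finite path of the tree on these functions, following the path regardless of its sign tests. The path is *admissible* if it never divides by the zero function. If a run at real values of the variables follows a path, then that path is admissible, and the numbers computed are the values of the corresponding functions.

We use two standard facts about transcendence degree. It is additive in towers of fields. Adjoining $m$ elements that satisfy $\ell$ independent affine equations over a field gives an extension of transcendence degree at most $m-\ell$.

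## 2 Quadratics with Hidden Ties

In this section we introduce the hard instances and their structure. Let $64\le k\le M\le k^2$ and put

$$
d=\lfloor k/2\rfloor,\qquad R=\lfloor d/8\rfloor,\qquad r=\lfloor 2M/d\rfloor+1,\qquad \tau=\lfloor d/(12r)\rfloor. \tag{2}
$$

There will be $R$ stages, and each stage after the first will cost $\tau$ queries. We assume $\tau\ge1$ here. The easy case $\tau=0$ is treated in the proof of Theorem 7.

The coordinates consist of a *core* $C$ of size $d$, a seed $h_0$, and layers $V_1,\dots,V_R$ of $B$ *gates* each. So $n=d+1+RB$, with $B$ chosen later. Let $b_i=1$ on $C\cup\{h_0\}$ and $b_j=-1$ on the gates.

The *base matrix* has $Q_{CC}=A$, and $Q_{Cj}=Q_{jC}^\top=-u_j$ for every gate $j$. Its other diagonal entries are $1$ and its remaining entries are $0$. Subject to symmetry, we draw the following entries independently and uniformly:

- the diagonal entries of $A$ from $[1,2]$;
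- the other entries of $A$ from $[-\frac1{4n},0]$;
- the entries of each $u_j$ from $[0,\frac1{4n}]$.

Each layer $V_t$ will contribute one *winner* $h_t$ to the support. Write $S_t=C\cup\{h_0,\dots,h_t\}$. A symmetric matrix is *$t$-regular* if the following hold.

1. We have $Q_{ii}\ge1$ and $0\le-Q_{ij}\le\sqrt{Q_{ii}Q_{jj}}/(4n)$ for $i\ne j$.
2. The solution of (1) has support $S_t$, and its gradient is positive outside $S_t$.
3. The rows of the gates in layers after $V_t$ are those of the base matrix.

By Property 1, scaling $Q$ to unit diagonal puts its eigenvalues in $[3/4,5/4]$, so $Q$ is a valid Hessian for (1). The base matrix is $0$-regular. Indeed, $y=A^{-1}\mathbf 1$ has entries in $(0,4/3]$, and hence $\langle u_j,y\rangle\le1/3$ for every gate.

Let $Q$ be $t$-regular with solution $x$, and put $y=x_C$ and $z=x_{h_t}>0$. To *wire* a set $G\subseteq V_{t+1}$ to $h_t$, we set $Q_{jj}=\Lambda$ and $Q_{jh_t}=Q_{h_tj}=-\omega_j$ for $j\in G$. The *excess* of $j\in G$ is

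$$
\xi_j=-\nabla_jg(x)=\omega_jz+\langle u_j,y\rangle-1. \tag{3}
$$

Choosing $\xi_j$ is equivalent to choosing $\omega_j$. A gate is *tied* if $\xi_j=0$.

**Lemma 2.** *For every compact family of $t$-regular matrices, there are $\Lambda\ge1$ and $\delta_0>0$ such that the following hold for every member, every $G\subseteq V_{t+1}$, and all excesses with $\|\xi\|_\infty\le\delta_0$.*

1. *The wired matrix satisfies Property 1. If $\xi\le0$, its solution is still $x$.*
2. *For every $\delta>0$ there is $\delta'>0$, uniform over the family, with the following property. If $h\in G$, $0<\xi_h\le2\delta'$, and $\xi_j\le-\delta$ for all other $j\in G$, then the wired matrix is $(t+1)$-regular with $h_{t+1}=h$.*

Proofs omitted from the main text are in Appendix A.

### 2.1 Algebraic Understanding of the Problem Setting

Fix $1\le t<R$, the wired sets $G_1,\dots,G_t$, their diagonal entries, and the winners $h_1,\dots,h_{t-1}$. Let $\theta$ consist of the distinct entries of $A$, the entries of all $u_j$, and the weights $\omega_j$ of the wired gates. We treat these as indeterminates. The resulting matrix $Q(\theta)$ does not depend on which gate of $G_t$ will win.

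Fix a node $\nu$ at which a round starts, with stored numbers $\sigma\in\mathbb R(\theta)^M$. Write $V=V_{t+1}$, and let $U$ be the $B\times d$ matrix with rows $u_j^\top$, $j\in V$.

For $h\in G_t$, let $x^h$ solve $Q_{SS}x^h=b_S$ with $S=S_{t-1}\cup\{h\}$. Put $y^h=x^h_C$ and $z^h=x^h_h$. These rational functions do not depend on $U$, and $z^h\ne0$ by Lemma 2. The core rows of the system read

$$
Ay^h=\mathbf 1+\sum_{s=1}^{t-1}x^h_{h_s}u_{h_s}+z^hu_h. \tag{4}
$$

Let $\mathbb E=\mathbb R(\theta,\omega_V)$, with a new indeterminate $\omega_j$ for each $j\in V$. A *continuation of $h$* consists of sets $P\subseteq G\subseteq V$, a real number $\Lambda$, and a path from $\nu$ with at most $\tau$ queries. The path starts with the numbers $\sigma$. It must be admissible for the matrix in which $G$ is wired to $h$, the weights on $G\setminus P$ are indeterminates, and the gates of $P$ are tied:

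$$
\omega_j=\bigl(1-\langle u_j,y^h\rangle\bigr)/z^h\qquad(j\in P). \tag{5}
$$

We call $h$ *exposed* if, in some continuation of $h$, the vector $y^h$ lies in the $\mathbb E$-span of the core parts of the queries.

**Proposition 3.** *Fewer than $d$ gates of $G_t$ are exposed.*

**Proof.** We execute several continuations from the same memory and track how much they reveal about $A$ and $U$. Let $\mathbb F_0\subset\mathbb E$ be generated over $\mathbb R$ by all indeterminates except those in $A$ and $U$. We maintain a field $\mathbb F$ with $\mathbb F_0(\sigma)\subseteq\mathbb F\subseteq\mathbb E$. We also maintain matrices $X\in\mathbb F^{d\times i}$ and $Y\in\mathbb F^{B\times\ell}$ with independent columns, such that $AX$, $UX$ and $U^\top Y$ have entries in $\mathbb F$. Define

$$
\Phi(i,\ell)=\binom{d-i+1}{2}+(B-\ell)(d-i),\qquad \Delta=\Phi(i,\ell)-\operatorname{trdeg}(\mathbb E/\mathbb F).
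$$

Initially $\mathbb F=\mathbb F_0(\sigma)$ and $i=\ell=0$. Since $\operatorname{trdeg}(\mathbb E/\mathbb F_0)=\Phi(0,0)$, we start with $\Delta\le M$.

*Appending a column does not increase $\Delta$.* Suppose we append $q\in\mathbb F^d$ to $X$ and adjoin $Aq$ and $Uq$ to $\mathbb F$. The vectors
$$X^\top(Aq)=(AX)^\top q,\qquad Y^\top(Uq)=(U^\top Y)^\top q$$
already have entries in $\mathbb F$. So the extension has transcendence degree at most $(d-i)+(B-\ell)=\Phi(i,\ell)-\Phi(i+1,\ell)$.

Similarly, suppose we append $p\in\mathbb F^B$ to $Y$ and adjoin $U^\top p$. Since $X^\top U^\top p=(UX)^\top p$, the degree is at most $d-i=\Phi(i,\ell)-\Phi(i,\ell+1)$.

From any state, completing $X$ to a basis with unit vectors gives $\mathbb F=\mathbb E$ and $\Delta=0$. Hence $\Delta\ge0$ in every state.

*An exposed gate decreases $\Delta$.* Let $h$ be exposed with $y^h\notin\operatorname{span}X$. First adjoin $Uy^h$ and the entries of $x^h$ outside the core. This increases $\Delta$ by at most $B+R+1$. Now $\mathbb F$ contains the weights (5) and, by (4), the entries of $Ay^h$.

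Execute a continuation that exposes $h$. For each query, append its core part to $X$ and its $V$-part to $Y$, omitting any part already in the respective span. The answer then has entries in $\mathbb F$, and so does the next query.

Stop at the first query whose core part $q$ brings $y^h$ into the span, and append only $q$. We have $y^h=X\mu+\mu'q$ with $\mu'\ne0$. Adjoining the $i+1$ coefficients $\mu,\mu'$ puts $Aq$ and $Uq$ in the field, because $Ay^h$ and $Uy^h$ are already there. The total change of $\Delta$ for this gate is thus at most

$$
(B+R+1)+(i+1)-(d-i)-(B-\ell)=R+2+2i+\ell-d. \tag{6}
$$

During the first $r$ such executions we have $i,\ell\le r\tau\le d/12$. Since $R+2\le d/4$, the quantity (6) is at most $-d/2$.

*Conclusion.* Suppose $d$ gates are exposed. Their vectors $u_h$ are linearly independent, since their entries are distinct indeterminates. By (4), their vectors $y^h$ span a space of dimension at least $d-t>d/12$. We can therefore find an exposed gate with $y^h\notin\operatorname{span}X$ in each of $r$ consecutive executions. This gives $\Delta\le M-rd/2<0$, a contradiction. ∎

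The memory may also hold information about particular rows of $U$, and we set those rows aside. Let $J$ be the $Md\times B$ matrix over $\mathbb R(\theta)$ whose column $j\in V$ lists the derivatives of the entries of $\sigma$ with respect to the entries of $u_j$. Choose disjoint sets $I_1,\dots,I_{\tau K+1}\subseteq V$ in order, each indexing a basis for the span of the columns not yet chosen. A gate is *marked* if it belongs to one of these sets.

At most $Md(\tau K+1)$ gates are marked. For every $s$, each unmarked column lies in the span of the columns indexed by $I_s$.

**Lemma 4.** *Consider a continuation of a gate $h$ that is not exposed. Assume that $P$ contains no marked gate and that no query of the continuation touches $P$. Execute the same path with all $\omega_j$, $j\in G$, as indeterminates. Then the path remains admissible, and every computed function that vanishes under the substitution (5) is identically zero.*

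### 2.2 Intuition for the Lower Bound

Lemma 4 says that, at generic values of the entries, no sign test detects the ties. We can therefore break the ties slightly, in any way we like, without changing the path that the algorithm follows. In particular, after $\tau$ queries we can give a positive excess to a gate that has never been touched. By Proposition 3, this new winner can be chosen unexposed.

We then wire gates of the next layer to the winner. This changes only entries $Q_{ij}$ with both $i$ and $j$ untouched, so all earlier answers remain valid. The algorithm now faces new ties, which depend on a linear system with a new right-hand side (4). Each stage adds one coordinate to the support and costs $\tau=\Theta(k^2/M)$ queries.

## 3 Conjugate Directions with Limited Memory

Before completing the lower bound, we show that this cost per coordinate can be attained. In this section $r$ is any integer with $1\le r\le k$. Products with $Q$ are obtained from $Qw=\nabla g(w)+b$.

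Algorithm 1 works in epochs of $r$ steps and keeps only the conjugate directions of the current epoch. Orthogonality to all older directions is enforced by solving a linear system. All systems in an epoch have the same matrix $H$, so they can share a table of Krylov checkpoints.

> **Algorithm 1: Conjugate directions with limited memory**
>
> 1. Set $x\gets0$.
> 2. Start an epoch. Let $\bar S=\operatorname{supp}(x)$, $H=Q_{\bar S\bar S}$ and $m=\lceil|\bar S|/r\rceil$. Empty the table and the list of directions. The matrix $H$ is not stored.
> 3. Repeat $r$ times:
>    - If $\nabla g(x)\ge0$, return $x$. Otherwise choose $i$ with $\nabla_ig(x)<0$.
>    - Set $p\gets e_i-\mathrm{Solve}(Q_{\bar Si})$, or $p\gets e_i$ if $\bar S=\emptyset$.
>    - $Q$-orthogonalize $p$ against the listed directions, and list $p$ together with $\langle p,Qp\rangle$.
>    - Set $x\gets x-\nabla_ig(x)\,p/\langle p,Qp\rangle$.
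> 4. Go to step 2.

> **Algorithm 2: $\mathrm{Solve}(v)$**
>
> 1. Set $w\gets v$.
> 2. Append $w$ to the table $w_1,\dots,w_s$. Generate $H^aw$ for $0\le a<2m$, one vector at a time, and store the moments $\langle w_l,H^aw\rangle$ for all table entries $w_l$. Set $w\gets H^mw$.
> 3. Let $W$ be the implicit matrix with columns $H^aw_l$, for all table entries and $0\le a<m$. Solve $W^\top HWc=W^\top v$, whose entries are stored moments.
> 4. Compute $y=Wc$ by Horner's rule. If $Hy=v$, return $y$. Otherwise go to step 2.

**Lemma 5.** *Every call of Algorithm 2 returns $H^{-1}v$. During an epoch, at most $2r$ vectors are appended to the table.*

**Theorem 6 (Computational complexities).** *Let $|S^*|\le k$ and $1\le r\le k$. In exact arithmetic, Algorithm 1 produces the iterates of CDPR and returns $x^*$. It stores $O(rk)$ numbers and makes $O(k^2/r)$ gradient queries, all supported in $S^*$. Apart from evaluating and scanning gradients, it performs $O(k^4)$ operations.*

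Taking $r=\lfloor M/k\rfloor$ gives $O(M)$ numbers and $O(k^3/M)$ queries.

## 4 The Lower Bound

We now assemble the ingredients of Section 2. Put

$$
Z=Md(\tau K+1)+R\tau K+d,\qquad \Gamma=20R(\tau+2)Z,\qquad B=\Gamma^{\tau+2}.
$$

The number $Z$ bounds the size of every set of gates that we need to avoid. Since $\tau\ge1$ and $M\tau\le d^2/24$, we have $Z=O(k^3K)$.

Touching a gate can reveal its row, so Lemma 4 requires the tied gates to remain untouched. We maintain a *pool* $P$ of tied gates and shrink it before every query. Gates that leave the pool receive negative excesses, which keeps them out of the support.

> **Procedure 3: The hard distribution**
>
> Draw the base matrix. For $t=1,\dots,R$:
>
> (a) Choose a uniformly random $G_t\subseteq V_t$ of size $B/\Gamma$. Wire it to $h_{t-1}$ with all gates tied, and set $P\gets G_t$.
>
> (b) If $t\ge2$, repeat the following $\tau$ times. Choose a uniformly random $P'\subseteq P$ of size $|P|/\Gamma$. Give the gates in $P\setminus P'$ independent uniform excesses in $[-2\delta,-\delta]$, and set $P\gets P'$.
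>
> (c) Choose $h_t$ uniformly from $P$. Give the other gates of $P$ independent uniform excesses in $[-2\delta,-\delta]$. Give $h_t$ an independent uniform excess in $[\delta',2\delta']$.

The constants $\Lambda$ and $\delta'$ are chosen anew in each stage, and $\delta$ in each step. They depend on the algorithm, but not on its coin flips or on the random choices of the procedure.

**Theorem 7.** *Let $64\le k\le M\le k^2$ and $K\ge1$. There are $n=(kK)^{O(k^2/M)}$ and $b\in\mathbb R^n$ with the following property. For every randomized $(M,K)$-algorithm, there is an instance of (1) with $|S^*|\le k$ on which, with probability at least $9/10$, some coordinate of $S^*$ is touched by none of the first*
$$\bigl\lfloor 2^{-15}k^3/M\bigr\rfloor$$
*queries. After scaling to unit diagonal, the Hessian has condition number at most $2$.*

In particular, with probability at least $9/10$, none of these queries equals $x^*$. If $K\ge k$, an algorithm that has identified $S^*$ can touch all of it in one more round, so the bound also applies to finding the support.

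### 4.1 A Variant in Polynomial Dimension

The pool shrinks geometrically because the next query of a randomized algorithm cannot be predicted. Against a deterministic algorithm, we can remove exactly the gates that must be avoided.

**Theorem 8.** *For deterministic $(M,K)$-algorithms, the conclusion of Theorem 7 holds with certainty and with $n=O(k^4K)$.*

## 5 Conclusion

For exact local optimization of $M$-matrix quadratics in our real-arithmetic model, the optimal product of memory and gradient queries has order $k^3$, throughout the range from linear to quadratic memory. CDPR attains one end of this tradeoff. The additional cost over conjugate gradients comes from identifying the support. It remains open whether the lower bound holds for PageRank matrices, for algorithms that are given eigenvalue bounds, or for randomized algorithms in polynomial dimension at every memory size.

## Appendix A: Missing Proofs

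**Proof of Lemma 2.** The solution depends continuously on the matrix. By compactness, $z$ and the gradient entries outside $S_t$ are bounded below by positive constants. Choose $\delta_0>0$ smaller than every value of $1-\langle u_j,y\rangle$, $j\in V_{t+1}$. By (3), all weights then lie in some bounded interval $[0,\bar\omega]$. Taking $\Lambda\ge\max\{1,(4n\bar\omega)^2\}$ gives Property 1.

Since $x_G=0$, wiring leaves $\nabla g(x)$ unchanged outside $G$. On $G$ it equals $-\xi$. This proves the first statement.

For the second, apply Fact 1 to $x$ and the coordinate $h$. The resulting point $x'$ has support $S_t\cup\{h\}$ and zero gradient there. By compactness, $\|\nabla g(x')-\nabla g(x)\|_\infty\le c\,\xi_h$ for a uniform constant $c$. Outside $S_t\cup\{h\}$, the entries of $\nabla g(x)$ are bounded below by a positive constant that depends only on the family and on $\delta$. They therefore remain positive at $x'$ if $\delta'$ is small enough. ∎

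**Proof of Lemma 4.** Let $\mathbb K=\mathbb R(\theta,\omega_{G\setminus P})$. For $j\in P$, put $\xi_j=\omega_jz^h+\langle u_j,y^h\rangle-1$. Since $z^h\ne0$, these elements are algebraically independent over $\mathbb K$, and $\mathbb K(\xi_P)=\mathbb R(\theta,\omega_G)$.

Let $\mathcal R$ be the ring of functions in $\mathbb K(\xi_P)$ that are defined at $\xi_P=0$. Write $f^\circ\in\mathbb K$ for the value there, and let $\mathfrak m=\{f\in\mathcal R:f^\circ=0\}$. The invertible elements of $\mathcal R$ are exactly those outside $\mathfrak m$. The tied execution never divides by zero. By induction along the path, the untied execution stays in $\mathcal R$, is admissible, and is mapped to the tied execution by $f\mapsto f^\circ$.

Let $q_1,q_2,\dots$ be the untied queries. Let $\mathbb F_s$ be the field generated over $\mathbb R$ by $\sigma$ and the first $s$ answers. It suffices to prove $\mathbb F_s\subseteq\mathcal R$ for every $s$, since every nonzero computed function is then invertible in $\mathcal R$. We have $\mathbb F_0\subseteq\mathbb K$. Assume that $\mathbb F_{s-1}\subseteq\mathcal R$.

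*Step 1: a direction that the queries miss.* Let $X$ have the core parts of $q_1,\dots,q_s$ as its columns. Its entries lie in $\mathbb F_{s-1}$, on which $f\mapsto f^\circ$ is a field embedding. So a basis of the left kernel of $X$ over $\mathbb F_{s-1}$ is mapped to a basis of the left kernel of $X^\circ$ over $\mathbb K$.

Since $h$ is not exposed, $y^h\notin\operatorname{span}X^\circ$. Hence some basis vector $a$ has $\langle a,y^h\rangle^\circ\ne0$. After rescaling it, we obtain

$$
a\in\mathcal R^d,\qquad a^\top X=0,\qquad\langle a,y^h\rangle=1. \tag{7}
$$

*Step 2: a derivation that annihilates everything the algorithm sees.* The continuation touches at most $\tau K$ gates. So one of the sets $I_1,\dots,I_{\tau K+1}$, say $I$, is untouched. Fix $j\in P$. Since $j$ is unmarked, there is $\lambda\in\mathbb R(\theta)^V$ supported in $I\cup\{j\}$ with $\lambda_j=1$ and $J\lambda=0$. This vector vanishes on all touched gates and on $P\setminus\{j\}$.

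In the coordinates $(\theta,\omega_G)$, define the derivation

$$
D_j=\sum_{l\in V}\sum_{c\in C}\lambda_l\,a_c\,\frac{\partial}{\partial u_{l,c}}.
$$

We have $D_j\sigma=0$ because $J\lambda=0$. Moreover, $D_jU=\lambda a^\top$, and $D_j$ annihilates the entries of $Q$ outside the blocks $-U$ and $-U^\top$. For $i\le s$, the core part of $q_i$ is orthogonal to $a$ and its $V$-part is orthogonal to $\lambda$. Thus $(D_jQ)q_i=0$.

If $D_j$ annihilates $\mathbb F_{i-1}$, then $D_jq_i=0$, and so
$$D_j(Qq_i-b)=(D_jQ)q_i+Q\,D_jq_i=0.$$
By induction, $D_j$ annihilates $\mathbb F_s$.

On the other hand, $y^h$ and $z^h$ do not depend on $U$. By (7), for $l\in P$ we get

$$
D_j\xi_l=\lambda_l\langle a,y^h\rangle=\mathbb 1_{\{l=j\}}. \tag{8}
$$

The coefficients of $D_j$ lie in $\mathcal R$, so $D_j\mathbb K\subseteq\mathcal R$. Together with (8) and the product and quotient rules, this gives $D_j\mathcal R\subseteq\mathcal R$ and $D_j\mathfrak m^{m+1}\subseteq\mathfrak m^m$ for all $m\ge1$.

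*Step 3: conclusion.* Suppose there is a nonzero $f\in\mathbb F_s\cap\mathfrak m$. Write $f=\varphi+f'$, where $\varphi\in\mathbb K[\xi_P]$ is nonzero and homogeneous of degree $m\ge1$, and $f'\in\mathfrak m^{m+1}$. Applying $D_j$ to the coefficients of $\varphi$ produces terms in $\mathfrak m^m$. Hence

$$
0=D_jf\equiv\frac{\partial\varphi}{\partial\xi_j}\pmod{\mathfrak m^m}\qquad\text{for every }j\in P.
$$

These partial derivatives are homogeneous of degree $m-1$, so they all vanish. In characteristic zero this forces $\varphi=0$, a contradiction.

The ring generated by $\mathbb F_{s-1}$ and the entries of the $s$-th answer lies in $\mathcal R$. We have just shown that its nonzero elements are invertible in $\mathcal R$. Its fraction field $\mathbb F_s$ therefore lies in $\mathcal R$. ∎

**Proof of Lemma 5.** The system in step 3 is consistent, and $Wc$ is the $H$-orthogonal projection of $H^{-1}v$ onto the range of $W$. A call therefore stops exactly when this range contains $H^{-1}v$.

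We show by induction that the range $\mathcal W$ is $H$-invariant between calls. Initially $\mathcal W=\{0\}$. For a call with input $v$, put
$$\mathcal W_a=\mathcal W+\operatorname{span}\{v,Hv,\dots,H^{a-1}v\},$$
and let $\varrho\ge0$ be the least integer with $H^\varrho v\in\mathcal W_\varrho$. Then $\mathcal W_\varrho$ is invariant, contains $v$, and has dimension $\dim\mathcal W+\varrho$. After $\ell$ passes through steps 2–4, the range of $W$ is $\mathcal W_{\ell m}$.

If $\ell m\ge\varrho$, this range equals $\mathcal W_\varrho$ and contains $H^{-1}v$. Conversely, suppose that $H^{-1}v\in\mathcal W_{\ell m}$. Multiplying by $H$ gives a nontrivial dependence among $v,\dots,H^{\ell m}v$ modulo $\mathcal W$, so $\varrho\le\ell m$.

The call thus makes $\max\{1,\lceil\varrho/m\rceil\}\le1+\varrho/m$ passes and leaves an invariant range. An epoch has at most $r$ calls, and their values of $\varrho$ sum to at most $|\bar S|\le rm$. This gives at most $2r$ passes, each of which appends one vector. ∎

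**Proof of Theorem 6.** By Lemma 5, the initial value of $p$ is $Q$-orthogonal to $\mathbb R^{\bar S}$. By induction, so are the listed directions, and together with $\mathbb R^{\bar S}$ they span $\mathbb R^S$, where $S=\operatorname{supp}(x)$. After orthogonalization, $p$ is therefore the vector of Fact 1. This proves that the iterates are those of CDPR and that all queries are supported in $S^*$.

A pass of Algorithm 2 uses at most $3m$ products with $H$. Its $2r$ passes in an epoch use at most $6rm\le6(k+r)\le12k$ products. There are at most $k/r+1$ epochs. All other operations use $O(1)$ queries per new coordinate, since one product $Qp$ gives all the orthogonalization coefficients. The total is $O(k^2/r)$.

The table and the directions take $O(rk)$ numbers. The moments take $O(r^2m)=O(rk)$ numbers. The system in step 3 is positive semidefinite and consistent, and has order at most $2rm\le4k$. Conjugate gradients started at zero solves it exactly in $O(k^3)$ operations and $O(k)$ additional space, reading its entries from the moments. There are $O(k)$ passes in total, which gives $O(k^4)$ operations. ∎

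**Proof of Theorem 7.** Assume first that $\tau\ge1$. We follow Procedure 3 one step at a time, counting each repetition in (b) as a step. We run the algorithm with the same coin flips on all intermediate matrices.

*Validity of the matrices.* At the start of each stage, the possible matrices lie in a compact family of regular matrices. We take $\Lambda$ and $\delta_0$ from Lemma 2 and keep all excesses within $[-\delta_0,\delta_0]$. In step (c), we take $\delta'\le\delta$ small enough for Lemma 2, applied with the smallest $\delta$ of the stage.

Every intermediate matrix is then a valid instance, with support size at most $d+1+R\le k$. So the algorithm almost surely completes each round on each of them. The final matrix is $R$-regular, which gives $h_R\in S^*$ and the claim about diagonal scaling.

Conditional on the chosen sets and winners, the entries of $A$, the vectors $u_j$ and the untied weights have a joint density. Indeed, by (3), each untied weight is an affine function, with nonzero slope, of a new independent uniform variable. The tree has countably many finite paths. Therefore, almost surely:

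$(\ast)$ No nonzero rational function of these variables that is computed along an admissible path vanishes at their actual values.

*The invariant.* We maintain a path $\pi$ from the root. Call it *stable* if the run on the current matrix follows $\pi$, and still does so when the tied gates receive any sufficiently small excesses. Each step may *fail*, in a way specified below. We claim that, if no step has failed, the following hold just before step (c) of stage $t$:

- $\pi$ is stable;
- $\pi$ consists of $(t-1)\tau$ complete rounds;
- no query on $\pi$ touches $P$.

For $t=1$, the empty path has these properties.

In each step we name a set of at most $Z$ gates to avoid, determined before the random choice of that step. The step fails if the chosen subset, or the chosen winner, meets this set. This has probability at most $Z/\Gamma$.

Steps (b) and (c) also untie gates. A stable path tolerates all excesses up to some positive random radius. Choose the constant $\delta$ so small that the event "no earlier step has failed and this radius is at most $2\delta$" has probability at most $1/\Gamma$. We count this event as a failure too. Otherwise, the run on the new matrix still follows $\pi$.

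*Step (c) of stage $t$.* Let $\nu$ be the endpoint of $\pi$. Let $\sigma$ be the stored functions obtained by executing $\pi$ on $Q(\theta)$. If $t<R$, avoid the exposed gates, of which there are fewer than $d$ by Proposition 3. If $t=R$, avoid nothing. The winner $h_t$ comes from $P$, so it is untouched.

*Step (a) of stage $t+1$.* Avoid the marked gates and the at most $R\tau K$ gates touched so far. Wiring changes only entries with both indices in $G_{t+1}\cup\{h_t\}$, and all these indices are untouched. So the run up to $\nu$ is unchanged, whatever the new weights are.

Extend $\pi$ until the next set of coordinates is announced. This part of the run uses only the stored numbers and the coin flips, so $\pi$ is stable.

*Each repetition of step (b) of stage $t+1$.* Avoid the announced set, which has at most $K$ elements. After shrinking the pool and untying the other gates, extend $\pi$ along the run on the new matrix. We extend it through the pending query and up to the next announcement. In the last repetition, we stop at the end of the round instead.

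The part of $\pi$ after $\nu$ is a continuation of the unexposed gate $h_t$. The current pool contains no marked or touched gate. By Lemma 4, each function computed on this part is either identically zero or remains a nonzero function when the pool is tied. In the second case, its actual value is nonzero by $(\ast)$.

There are finitely many such functions, and each is continuous near the actual entries. Their signs are therefore unchanged by small excesses on the pool. So $\pi$ is stable. After $\tau$ repetitions, the invariant holds for stage $t+1$.

*Counting.* There are at most $R(\tau+2)$ steps, and each fails with probability at most $2Z/\Gamma$. With probability at least $9/10$, none fails. In that case, the first $(R-1)\tau$ queries on the final matrix do not touch $h_R\in S^*$. The final matrix is independent of the coin flips, so some fixed matrix has this property with probability at least $9/10$.

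Since $k\ge64$, we have $d\ge k/3$ and $R-1\ge d/16$. Also $r\le3M/d$, so $\tau\ge d/(24r)\ge d^2/(72M)$. Therefore

$$
(R-1)\tau\ \ge\ \frac{d^3}{1152M}\ \ge\ 2^{-15}\frac{k^3}{M}.
$$

Finally, $\Gamma=(kK)^{O(1)}$ and $\tau=O(k^2/M)$ give the stated dimension.

*The case $\tau=0$.* Here $d<12r\le36M/d$, so $M>k^2/324$ and the claimed bound is less than $k-1$. Take $n=10k^2K+k$ and $b=e_1$. Choose a uniformly random path $i_1=1,i_2,\dots,i_k$ of distinct coordinates. Let $Q$ be the identity minus $1/8$ times its adjacency matrix. The eigenvalues of $Q$ lie in $[3/4,5/4]$, and $S^*=\{i_1,\dots,i_k\}$.

Consider a reference run in which query $s<k$ is answered using only the subpath $i_1,\dots,i_{s+1}$. Stop this run at the first $s$ for which query $s$ touches one of $i_{s+1},\dots,i_k$. Until then, it agrees with the true run. Its query $s$ depends only on the coin flips and on $i_1,\dots,i_s$, so it stops at that query with probability at most $kK/(n-k)$. By a union bound, with probability at least $9/10$, the first $k-1$ true queries miss $i_k$. ∎

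**Proof of Theorem 8.** The case $\tau=0$ already has the required dimension. For $\tau\ge1$, set $B=2Z+1$ and modify the preceding proof as follows.

Before each step, condition on the absence of failures and on one value of $\pi$ that has positive probability. Such a value exists because there are countably many finite paths. The set to avoid is now fixed. In steps (a) and (b), delete exactly this set from $V_t$ or from $P$, in place of sampling. In step (c), choose any winner in $P$ outside this set. Choose $\delta$ so that the radius of stability exceeds $2\delta$ with positive probability.

Conditioning on an event of positive probability preserves the existence of a density and keeps the matrices in the same compact family. So Lemma 2 and $(\ast)$ apply as before.

A stage deletes at most $Z+\tau K$ gates in steps (a) and (b), and excludes fewer than $d$ gates in step (c). Since $Z+\tau K+d\le2Z<B$, a winner always remains. At the end we obtain a matrix on which $h_R\in S^*$ is untouched for $(R-1)\tau$ rounds. The dimension is $d+1+R(2Z+1)=O(k^4K)$. ∎

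## Appendix B: Algorithmic Comparisons

Let $\operatorname{vol}(S^*)=\operatorname{nnz}(Q_{:,S^*})$ and $\widetilde{\operatorname{vol}}(S^*)=\operatorname{nnz}(Q_{S^*S^*})$. In Algorithm 1, only the at most $k+1$ optimality tests need gradient entries outside $S^*$. Charging gradient evaluations as Martínez-Rubio et al. (2023) do, its running time is

$$
O\!\left(k\operatorname{vol}(S^*)+\frac{k^2}{r}\,\widetilde{\operatorname{vol}}(S^*)+k^4\right).
$$

The bound for CDPR is $O(k\operatorname{vol}(S^*)+k^3)$. Since $\widetilde{\operatorname{vol}}(S^*)\le k^2$, the two bounds agree when $\operatorname{vol}(S^*)\ge k^3$. For smaller volumes, CDPR has the better time bound. Theorems 7 and 8 count every gradient evaluation, including those restricted to the known support. They do not say that every evaluation must cost $\operatorname{vol}(S^*)$.
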